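\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\wt}{wt}

\title{The number of distinct $k$-decks of circular words: matching bounds at prime lengths and the loss of almost all independent parameters}
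\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A DNA molecule may be a closed ring, and a read taken from a ring has no distinguished first letter. The analogue of the $k$-deck then records how often each cyclic word of length $k$ occurs as a subsequence. We count the distinct circular $k$-decks of words of length $n$ over $q$ letters. For linear words, Nilforoushan and Parvaresh found one independent parameter for each Lyndon word, $\Theta(q^k/k)$ in all, and deduced an upper bound whose exponent is $\Theta(q^k)$.

For all fixed $q,k\ge2$ we prove that the number $C_{q,k}(n)$ of circular decks satisfies
\[
 C_{q,k}(n)=\Theta\bigl(n^{E^\circ_q(k)}\bigr)\qquad\text{for prime }n,
\]
where $E^\circ_q(k)$ is a weighted sum of ranks of explicit linear maps. Over all lengths we determine the exponent up to a factor $1+O(\log k/k)$.

We then show that closing the strand removes almost all independent parameters as $k$ grows. The surviving fraction is $O(k^{-\gamma_q})$ and $\Omega(k^{-\beta_q})$ for explicit constants $0<\gamma_q\le\beta_q<1$, and the same bounds hold for $E^\circ_q(k)/q^k$. For the binary alphabet $\gamma_2=0.258\ldots$ and $\beta_2=0.415\ldots$. For infinitely many $k$, products of shorter entries, which give all the relations in the linear case, miss almost all of this loss.
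\end{abstract}

\section{Introduction}

\subsection{Circular DNA and its readout}

Let $\cA$ be an alphabet of size $q$, and let $X_u$ be the number of occurrences of $u$ as a subsequence of $X$. The $k$-deck $(X_u)_{|u|=k}$ models what can be learned about a stored strand from short reads. The number $D_{q,k}(n)$ of distinct $k$-decks of words of length $n$ is the number of messages that this readout can separate. Nilforoushan and Parvaresh \cite{np} proved
\begin{equation}\label{eq:np}
 D_{q,k}(n)=O\bigl(n^{E_q(k)}\bigr),\qquad E_q(k)=\sum_{j=1}^k jL_q(j)-1,
\end{equation}
where $L_q(j)$ counts Lyndon words of length $j$. Their proof expands products of short deck entries, and finds that $L_q(j)$ entries of length $j$ remain free. They ask whether further relations confine these entries.

For linear words there are none, and \eqref{eq:np} cannot be improved (Remark~\ref{rem:linear}). We study circular words, which model carriers such as plasmids. The product rule holds there too, but we show that further relations account for almost all the entries it leaves free, at infinitely many levels. We then determine how far the resulting bound can be lowered.

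\begin{definition}[Circular $k$-deck]
Write $[u]$ for the set of rotations of $u$, and put $X_{[u]}=\sum_{u'\in[u]}X_{u'}$. The \emph{circular $k$-deck} of $X$ is the vector $(X_{[u]})_{|u|=k}$. We write $C_{q,k}(n)$ for the number of distinct circular $k$-decks of words in $\cA^n$.
\end{definition}

If $X$ is written around a circle, $X_{[u]}$ counts the sets of positions that spell $[u]$ clockwise. It is therefore unchanged when $X$ is rotated.

\begin{example}
A binary cyclic word of length three is determined by its number of ones. Hence $C_{2,3}(n)=n+1$ for $n\ge3$, whereas $D_{2,3}(n)=\Theta(n^9)$ \cite{np}.
\end{example}

One might expect this to be an effect of small $k$. Rotation identifies at most $n$ words with one another, and a circular deck has about $q^k/k$ entries, the same order as the number of independent parameters of a linear deck. We show that the loss persists and grows like a power of $k$.

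\subsection{Delayed parameters: the idea}\label{sec:idea}

Take $\cA=\{A,C,G,T\}$ and $k=3$. Once the letter counts are fixed, a linear $2$-deck has six free parameters $\delta_{ab}=X_{ab}-X_{ba}$. The circular $2$-deck sees none of them. They first appear one level later, in
\[
 \Delta_{abc}:=X_{[abc]}-X_{[acb]}=X_a\delta_{bc}+X_b\delta_{ca}+X_c\delta_{ab}
 \qquad(a,b,c\text{ distinct}).
\]
Products of shorter circular entries leave the four numbers $\Delta_{abc}$ free. Each has $O(n^3)$ values, so the method of \cite{np} gives the exponent $3+4\cdot3=15$. However,
\begin{equation}\label{eq:dna}
 X_A\Delta_{CGT}-X_C\Delta_{AGT}+X_G\Delta_{ACT}-X_T\Delta_{ACG}=0 .
\end{equation}
Only three of the four are independent, which lowers the exponent to $12$. When the letter counts are coprime, the integer solutions of \eqref{eq:dna} form a lattice of covolume $\Theta(n)$. This lowers it to $11$, the correct value for prime $n$.

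In general, a linear parameter of length $j$ can become visible in the circular deck only after a delay. A parameter delayed beyond level $k$ is lost. We shall see that few parameters have a delay much shorter than $\log k$. As the number of parameters grows by a factor of about $q$ per level, this costs a power of $k$.

\subsection{Prior work}

Polynomial bounds on $D_{q,k}(n)$ were given by Rigo and Salimov \cite{rs}, Chrisnata et al.\ \cite{chrisnata}, and Lejeune, Rigo and Rosenfeld \cite{lrr}, before \eqref{eq:np}. Subword counts in circular words were studied by Poovanandran, Simpson and Teh \cite{pst}. Narayanan and Ren \cite{nr} studied trace reconstruction for circular strings.

The closest work concerns the same rotation sums, viewed as conjugation invariants of path signatures. Diehl, Prei{\ss} and Reizenstein \cite{dpr} proved that infinitely many of them are algebraically independent. They tabulated generators in low degrees and showed that the algebra of invariants is not free. Relation \eqref{eq:dna} is recorded there and attributed to Adin, Gessel, Reiner and Roichman \cite{agrr}. Alekseev, Kawazumi, Kuno and Naef \cite{akkn} proved that the invariants of all degrees together determine a Lie series with nonzero linear term up to conjugation. We use their decomposition of the space of cyclic words. We are not aware of earlier estimates for the growth in $k$ of the number of independent invariants of degree at most $k$, or of matching bounds on $C_{q,k}(n)$ for general $k$.

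\subsection{Contributions}

Let $q,k\ge2$. The integers $P_q(k)$ and $E^\circ_q(k)$ are given by ranks of linear maps in Definition~\ref{def:J}.

\begin{itemize}
\item[(C1)] For fixed $q,k$ and prime $n$ we have $C_{q,k}(n)=\Theta(n^{E^\circ_q(k)})$. For arbitrary $n$ we have $C_{q,k}(n)=\Omega(n^{E^\circ_q(k)}/\log\log n)$ and $C_{q,k}(n)=O(n^{kP_q(k)})$ (Theorem~\ref{thm:main}).

\item[(C2)] The largest number of algebraically independent circular counts of length at most $k$ is $P_q(k)$ (Corollary~\ref{cor:trdeg}). Let $\alpha_q\in(0,1)$ solve $\alpha\ln(eq/\alpha)=1$, and put
\[
 \gamma_q=\alpha_q\ln q,\qquad \beta_q=1-\log_q(2-1/q).
\]
For fixed $q$ and growing $k$,
\[
 P_q(k)=O\bigl(q^k/k^{1+\gamma_q}\bigr),\qquad P_q(k)=\Omega\bigl(q^k/k^{1+\beta_q}\bigr)
\]
(Theorems~\ref{thm:few} and~\ref{thm:many}). For the DNA alphabet, $\gamma_4=0.375\ldots$ and $\beta_4=0.596\ldots$.

\item[(C3)] For fixed $q$, the two exponents in (C1) satisfy $E^\circ_q(k)=(1-O(\log k/k))\,kP_q(k)$. Both are therefore smaller than the linear exponent $E_q(k)$ by a factor between constant multiples of $k^{\gamma_q}$ and $k^{\beta_q}$ (Corollary~\ref{cor:size}).

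\item[(C4)] For fixed $q$ and infinitely many $k$, the method of \cite{np}, applied to circular words, overestimates the exponent by a factor $\Omega(k^{\gamma_q}/\log^2k)$ (Proposition~\ref{prop:product}).
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} encodes decks by Lie polynomials. Section~\ref{sec:moves} finds the changes that a circular deck cannot detect. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the matching bounds in $n$. Sections~\ref{sec:few} and~\ref{sec:many} estimate $P_q(k)$ from above and below. Section~\ref{sec:conj} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\cA=\{a_1,\dots,a_q\}$, and put $x=a_1$ and $y=a_q$. In Sections~\ref{sec:prelim}--\ref{sec:lower}, $q$ and $k$ are fixed, $n\ge k$, and constants may depend on $q$ and $k$. Standard facts on free Lie algebras can be found in \cite{reut}.

Let $T=\RR\langle\cA\rangle$ be the free associative algebra, with homogeneous parts $T_j$ and the norm in which words are orthonormal. Put $V=T_1$. The \emph{content} $c(X)$ of a word is its vector of letter counts, regarded as an element of $V$, and $|m|$ is the sum of the entries of a content $m$. An integer vector is \emph{primitive} if its entries have greatest common divisor $1$.

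Let $\fg\subset T$ be the free Lie algebra on $\cA$. Its part of degree $j$ is $\fg_j$, of dimension $L_q(j)$, and its part of content $m$ is $\fg_m$. The iterated brackets of letters span a lattice $\fg_j(\ZZ)$ in $\fg_j$. We identify $\fn=\fg/\fg_{>k}$ with $\fg_1\oplus\dots\oplus\fg_k$ and write $z=z_1+\dots+z_k$. Such a $z$ is \emph{integral} if every $z_j\in\fg_j(\ZZ)$.

The \emph{trace} is the quotient map $\tr:T\to T/[T,T]$. Its target has the cyclic words as a basis. The sign $\equiv$ means equality modulo terms of degree greater than $k$. A substitution of elements of $\fn$ for the letters, with invertible linear part, is an automorphism of $\fn$ and of $T/T_{>k}$, and it acts linearly on traces. In particular $GL(V)$ acts on all these spaces.

\begin{lemma}[{\cite[Thm.~3.1]{akkn}}]\label{lem:hodge}
Let $S^s\subset T$ be the span of the powers $\xi^s$ with $\xi\in\fg$. Then $T=\bigoplus_sS^s$, each $S^s$ is graded and stable under brackets with $\fg$, and $\tr T=\bigoplus_s\tr S^s$.
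\end{lemma}

The first assertions are the Poincar\'e--Birkhoff--Witt (PBW) theorem, which identifies $S^s$ with the symmetric tensors in $\fg^{\otimes s}$ by multiplication. Differentiating $\tr(\xi+t\eta)^{s+1}$ at $t=0$ gives
\begin{equation}\label{eq:polar}
 \tr(\xi^s\eta)\in\tr S^{s+1}\qquad(\xi,\eta\in\fg).
\end{equation}

For $z,z'\in\fn$ write $z\sim z'$ if $\tr e^z\equiv\tr e^{z'}$. By Lemma~\ref{lem:hodge}, this means that $\tr z^s\equiv\tr z'^s$ for every $s$. The relation is therefore preserved by scalar multiplication, as well as by automorphisms.

\begin{lemma}[Encoding]\label{lem:encode}
There are a constant $R_0$ and a map $X\mapsto z(X)$ from words to integral points of $\fn$ such that
\[
 z(X)_1=c(X),\qquad \|z(X)_j\|\le R_0|X|^j .
\]
Two words of length $n$ have the same $k$-deck exactly when their images are equal. They have the same circular $k$-deck exactly when their images are equivalent under $\sim$.
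\end{lemma}

\begin{proof}
Each $j$-set of positions lies in $\binom{n-j}{k-j}$ sets of size $k$. So a deck of either kind determines the shorter decks of that kind. The $k$-deck is thus equivalent to the truncation of
\[
 (1+X_1)\cdots(1+X_n)=\sum_uX_u\,u ,
\]
and the circular $k$-deck is equivalent to the trace of this truncation. The automorphism $a\mapsto e^a-1$ of $T/T_{>k}$ carries the product to $\sigma(X):=e^{X_1}\cdots e^{X_n}$.

By the Baker--Campbell--Hausdorff formula, $\ell=\log\sigma(X)$ lies in $\fn$. We have $\ell_1=c(X)$ and $\|\ell_j\|=O(n^j)$, and the denominators of $\ell$ are bounded. Choose an integer $N$, independent of $X$, with $N\ell$ integral, and put $z(X)_j=N^{j-1}\ell_j$. This rescaling is the automorphism $a\mapsto Na$ followed by multiplication by $1/N$, so it respects $\sim$.
\end{proof}

\begin{definition}\label{def:J}
For a content $m$ with $1\le|m|\le k$, let $J_q(k,m)$ be the rank of the linear map $\xi\mapsto\tr(x^{k-|m|}\xi)$ on $\fg_m$. Put
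\[
 \rho_j=\sum_{|m|=j}J_q(k,m),\qquad P_q(k)=\sum_{j=1}^k\rho_j,\qquad
 E^\circ_q(k)=q\sum_m m_q\,J_q(k,m)-1 .
\]
\end{definition}

If $J_q(k,m)$ is replaced by $\dim\fg_m$, the number of Lyndon words of content $m$, the last formula gives $E_q(k)$. Indeed, by symmetry among the letters,
\begin{equation}\label{eq:sym}
 q\sum_{|m|=j}m_q\dim\fg_m=jL_q(j).
\end{equation}

\begin{example}
Always $J_q(k,m)=1$ for $|m|=1$ and $J_q(k,m)=0$ for $|m|=k$. For $k=3$, the trace $\tr(x[a,b])$ is nonzero exactly when $x,a,b$ are distinct. Hence $E^\circ_q(3)=q^2-q-1$, which is $11$ for $q=4$.

For $q=2$ and $k=4$, the traces of $x^2[x,y]$ and $x[x,[x,y]]$ vanish, while $\tr(x[y,[x,y]])=\tr([x,y]^2)\ne0$. Hence $E^\circ_2(4)=2(1+2)-1=5$, against $E_2(4)=21$.
\end{example}

\section{Invisible Moves and the Degrees of Freedom}\label{sec:moves}

For nonzero $v\in V$ and $2\le j\le k$, define
\[
 K_j(v)=\{\xi\in\fg_j:\tr(v^{k-j}\xi)=0\},\qquad \Lambda_j(v)=K_j(v)\cap\fg_j(\ZZ).
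\]
The space $K_j(v)$ depends only on the line through $v$. It satisfies $K_j(gv)=gK_j(v)$ for $g\in GL(V)$, and its dimension is $L_q(j)-\rho_j$. Moreover,
\begin{equation}\label{eq:down}
 \xi\in K_j(v)\quad\Longrightarrow\quad\tr(v^r\xi)=0\quad\text{for }0\le r\le k-j.
\end{equation}
To see this, extend a linear form $\partial:V\to\RR$ with $\partial v=1$ to a derivation of $T$. It kills $\fg_j$ and preserves $[T,T]$, so it sends $\tr(v^r\xi)$ to $r\tr(v^{r-1}\xi)$.

\medskip
\textbf{Idea.} An automorphism takes any $z$ with $z_1\ne0$ to the single letter $x$. It is therefore enough to find the changes of $x$ that preserve all traces, and this is a linear problem.

\begin{proposition}\label{prop:moves}
Let $z\in\fn$ have $z_1=v\neq0$, and let $2\le j\le k$.
\begin{enumerate}
\item[(i)] If $z'\sim z$ agrees with $z$ in degrees below $j$, then $z'_j-z_j\in K_j(v)$.
\item[(ii)] For each $\eta\in K_j(v)$ there is $z'\sim z$ that agrees with $z$ below degree $j$ and has $z'_j=z_j+\eta$. Suppose $v$ is a content with $|v|=n$, that $\|z_i\|\le Rn^i$ for all $i$, and that $\|\eta\|\le Rn^j$. Then $z'$ can be chosen with $\|z'_i\|\le R'n^i$ for all $i$, where $R'$ depends only on $R,q,k$.
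\item[(iii)] If $z$ is integral, $v$ is primitive and $\eta\in k!\,\Lambda_j(v)$, then the first assertion of (ii) holds with an integral $z'$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), put $s=k-j+1$. The part of degree $k$ of $\tr z'^s-\tr z^s$ is $s\tr(v^{s-1}(z'_j-z_j))$, and it must vanish.

For (ii), choose $g\in GL(V)$ with $gx=v$. Let $\phi$ be the automorphism with $\phi(x)=z$ and $\phi(a)=ga$ for the other letters. Put $\xi=g^{-1}\eta\in K_j(x)$. Let $\theta$ be the derivation that sends $x$ to $\xi$ and the other letters to $0$. By \eqref{eq:down},
\[
 \theta\tr x^s=s\tr(x^{s-1}\xi)\equiv0\qquad\text{for all }s\ge1 .
\]
So the automorphism $e^\theta$ fixes every $\tr x^s$, and $e^\theta x\sim x$. Hence $z'=\phi(e^\theta x)$ is equivalent to $z$. It equals $z+\eta$ plus terms of degree greater than $j$.

For the size estimate, first apply $a\mapsto a/\|v\|$ and an orthogonal substitution, so that $v=x$. Then $z$ and $\eta$ are bounded. With $g$ the identity, $z'$ is a fixed polynomial function of them, so it is bounded too.

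For (iii), take $g\in GL_q(\ZZ)$. Then $\phi$ preserves integrality and $\xi\in k!\,\fg_j(\ZZ)$. Therefore $e^\theta x=\sum_{i<k}\theta^ix/i!$ is integral, and so is $z'$.
\end{proof}

\begin{proposition}\label{prop:dim}
The image of the polynomial map $\Phi:z\mapsto\tr e^z$ on $\fn$, truncated at degree $k$, has Zariski closure of dimension $P_q(k)$.
\end{proposition}

\begin{proof}
The differential at $x$ is $\xi\mapsto\sum_{r+j\le k}\tr(x^r\xi_j)/r!$. By \eqref{eq:polar}, the term indexed by $(r,j)$ lies in the part of degree $r+j$ of $\tr S^{r+1}$. These spaces are independent. By \eqref{eq:down} the kernel is $\bigoplus_{j\ge2}K_j(x)$, so the rank is $P_q(k)$. Automorphisms act transitively on the open set $z_1\ne0$ and commute with $\Phi$. Thus $P_q(k)$ is the generic rank.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

\subsection{The lattice of moves}

The space $K_j(x)$ is graded by content. Put
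\[
 d_i=\sum_{|m|=j}m_i\dim\bigl(K_j(x)\cap\fg_m\bigr),\qquad \kappa_j=q\,d_q .
\]
Permuting the letters other than $x$ shows that $d_2=\dots=d_q$. By \eqref{eq:sym},
\begin{equation}\label{eq:exp}
 E^\circ_q(k)-(q-1)=\sum_{j=2}^k\bigl(jL_q(j)-\kappa_j\bigr).
\end{equation}

\begin{lemma}\label{lem:lattice}
Let $v$ be a primitive content with $|v|=n$, and let $R$ be a sufficiently large constant. Every ball of radius $Rn^j$ in $K_j(v)$ contains $\Theta(n^{\kappa_j})$ points of $\Lambda_j(v)$, and the same holds for $k!\,\Lambda_j(v)$.
\end{lemma}

\begin{proof}
The projection of $\ZZ^q$ to $v^\perp$ is a lattice generated by vectors of norm at most $1$. It therefore has a basis of vectors of norm $O(1)$. Lift them to $\ZZ^q$ and reduce their components along $v$ modulo $v$. This gives $g\in GL_q(\ZZ)$ with $gx=v$ and entries $O(n)$. Since $K_j(x)$ is a rational subspace, $\Lambda_j(v)=g\Lambda_j(x)$ is a full lattice in $K_j(v)$. It has a basis of vectors of norm $O(n^j)$.

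Write $g=g'g''$ with $g'$ orthogonal and $g''$ upper triangular with positive diagonal. Then $g''_{11}=\|v\|$ and $\prod_ig''_{ii}=1$. The diagonal and unipotent factors of $g''$ both preserve the line through $x$, and hence $K_j(x)$. So the determinant of $g''$ on $K_j(x)$ is
\[
 \prod_i(g''_{ii})^{d_i}=\|v\|^{d_1-d_q}.
\]
Thus $\Lambda_j(v)$ has covolume $\Theta(n^{d_1-d_q})$.

The ball has volume $\Theta(n^{j\dim K_j(x)})$, and $j\dim K_j(x)=d_1+(q-1)d_q$. Its radius is large compared with the basis vectors. The number of lattice points is therefore of the order of the volume divided by the covolume, which is $n^{qd_q}$.
\end{proof}

\subsection{Counting the classes}

\textbf{Idea.} Every class that comes from a word contains many integral points of moderate size. Few such classes can fit in a box.

\begin{proposition}\label{prop:upper}
The words of a given primitive content $v$, with $|v|=n$, have $O(n^{E^\circ_q(k)-(q-1)})$ distinct circular $k$-decks.
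\end{proposition}

\begin{proof}
We find constants $R_2,\dots,R_k$ such that the class of each $z(X)$ contains $\Omega(n^{\kappa_2+\dots+\kappa_k})$ integral points in the box
\[
 \{z:\ z_1=v,\ \|z_j\|\le R_jn^j\text{ for }2\le j\le k\}.
\]
The box has $O(n^{\sum_{j\ge2}jL_q(j)})$ integral points, so \eqref{eq:exp} then proves the claim.

Suppose $R_2,\dots,R_{j-1}$ have been chosen. Let $z'\sim z(X)$ be integral, with $\|z'_i\|\le R_in^i$ for $2\le i<j$. Nothing is assumed about its higher components. We claim that $z'_j$ lies within $O(n^j)$ of $K_j(v)$.

Start from $z''=z(X)$ and correct its components in the order $i=2,\dots,j-1$. At step $i$, the difference $z'_i-z''_i$ has norm $O(n^i)$, and it lies in $K_i(v)$ by Proposition~\ref{prop:moves}(i). By part (ii) we can remove it while keeping $\|z''_l\|=O(n^l)$ for every $l$. At the end, $z''\sim z'$ agrees with $z'$ below degree $j$. So $z'_j-z''_j\in K_j(v)$, which proves the claim.

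By Lemma~\ref{lem:lattice}, for a suitable constant $R_j$ the coset $z'_j+k!\,\Lambda_j(v)$ has $\Omega(n^{\kappa_j})$ points of norm at most $R_jn^j$. By Proposition~\ref{prop:moves}(iii), each of them is the degree-$j$ component of an integral point of the class that agrees with $z'$ below degree $j$. Making these choices for $j=2,\dots,k$ in turn gives the required number of distinct points.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{Dials at every level}

Call a content $v$ with $|v|=n$ \emph{balanced} if all its entries are at least $n/(2q)$.

\medskip
\textbf{Idea.} We need many linear decks of each balanced content. As in \cite{np}, we divide the word into zones that can be set independently. Each zone consists of stretched copies of one pair of words. The pairs come from the doubling construction familiar from Mal'cev's semigroup identities \cite{malcev}.

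\begin{lemma}\label{lem:dials}
For every balanced content $v$ with $|v|=n$, the words of content $v$ give $\Omega(n^{\sum_{j=2}^kjL_q(j)})$ distinct points $z(X)$.
\end{lemma}

\begin{proof}
For $j\ge2$, say that a pair of words $(U,U')$ has \emph{leading term} $\pi\in\fg_j$ if $\sigma(U')-\sigma(U)$ equals $\pi$ plus terms of higher degree. The two words then have equal content. The pair $(ba,ab)$ has leading term $[a,b]$.

Suppose $(U,U')$ has leading term $\pi$, and put $\Delta=\sigma(U')-\sigma(U)$. For any word $Y$,
\[
 \sigma(U'YU)-\sigma(UYU')=\Delta\,\sigma(Y)\sigma(U)-\sigma(U)\sigma(Y)\,\Delta .
\]
So $(UYU',U'YU)$ has leading term $[\pi,c(U)+c(Y)]$. Taking $Y$ empty and $Y=a$ shows that $[\pi,a]$ is a difference of leading terms. By induction, for each $2\le j\le k$ there are pairs $(U_{j,i},U'_{j,i})$ whose leading terms $\pi_{j,i}$ form a basis of $\fg_j$.

Repeating every letter of such a pair $2^s$ times multiplies its leading term by $2^{sj}$. For each $(j,i)$ and each $0\le s<h$, write down $2^j-1$ copies of $U_{j,i}$ stretched by $2^s$. The total length is $O(2^h)$. Choose $2^h=\Theta(n)$ so that it is at most $n/(2q)$, and append letters to reach content $v$.

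Given integers $0\le t_{j,i}<2^{jh}$, expand $t_{j,i}$ in base $2^j$. For each $s$, replace as many copies stretched by $2^s$ by their primed versions as the $s$-th digit specifies. The content does not change. Suppose two settings $t,t'$ first differ at level $j$. Then the corresponding values of $\sigma$ differ in degree $j$ by $\sum_i(t_{j,i}-t'_{j,i})\pi_{j,i}\ne0$. So all $\prod_j2^{jhL_q(j)}$ settings give distinct points.
\end{proof}

\begin{remark}\label{rem:linear}
Summing over balanced contents gives $D_{q,k}(n)=\Omega(n^{E_q(k)})$, as conjectured in \cite{np}. We regard this as background. The number $E_q(k)+1$ is the Bass--Guivarc'h growth degree of the free nilpotent group \cite{bass,guivarch}, and the transfer of polynomial growth to semigroups goes back to Grigorchuk \cite{grig}.
\end{remark}

\begin{corollary}\label{cor:trdeg}
The functions $X\mapsto X_{[u]}$ on $\cA^*$, with $1\le|u|\le k$, have transcendence degree $P_q(k)$.
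\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dials}, the words of lengths between $n/2$ and $n$ give a positive proportion of the integral points of the box $\|z_j\|\le R_0n^j$, $1\le j\le k$. A fixed nonzero polynomial vanishes on a proportion $O(1/n)$ of them. So the points $z(X)$, and hence the points $\log\sigma(X)$, are Zariski dense in $\fn$. The vector of circular counts is obtained from $\Phi(\log\sigma(X))$ by a fixed invertible linear map. Now apply Proposition~\ref{prop:dim}.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:main}
Fix $q,k\ge2$. As $n\to\infty$ through the primes,
\[
 C_{q,k}(n)=\Theta\bigl(n^{E^\circ_q(k)}\bigr).
\]
As $n\to\infty$ through all integers,
\[
 C_{q,k}(n)=\Omega\bigl(n^{E^\circ_q(k)}/\log\log n\bigr)\qquad\text{and}\qquad
 C_{q,k}(n)=O\bigl(n^{kP_q(k)}\bigr).
\]
\end{theorem}

\begin{proof}
Let $v$ be balanced and primitive. Within one class, once the components below degree $j$ are fixed, an integral $z_j$ lies in one coset of $\Lambda_j(v)$, by Proposition~\ref{prop:moves}(i). By Lemma~\ref{lem:lattice}, a class therefore contains $O(n^{\kappa_2+\dots+\kappa_k})$ of the points $z(X)$. Lemma~\ref{lem:dials} and \eqref{eq:exp} now give $\Omega(n^{E^\circ_q(k)-(q-1)})$ circular decks of content $v$.

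Choose $v_1,\dots,v_{q-1}$ in $[n/(2q),n/q]$, with $v_1$ coprime to $n$. This gives $\Omega(\varphi(n)n^{q-2})$ balanced primitive contents, where $\varphi$ is Euler's function. Different contents give different decks. Both lower bounds follow, since $\varphi(n)=n-1$ for primes and $\varphi(n)=\Omega(n/\log\log n)$ in general.

If $n$ is prime, every word except the $q$ constant ones has primitive content. Summing Proposition~\ref{prop:upper} over the $O(n^{q-1})$ contents gives the matching upper bound.

For arbitrary $n$, the vectors $(X_{[u]})_{|u|\le k}$ are integer points with entries at most $n^k$. By Proposition~\ref{prop:dim} they lie on a fixed variety of dimension $P_q(k)$. A fixed variety of dimension $d$ has $O(H^d)$ integer points with entries at most $H$ in absolute value, which gives the last bound.
\end{proof}

\section{Few Parameters Survive}\label{sec:few}

From now on only $q$ is fixed, and constants depend only on $q$.

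\subsection{Short delays are rare}

\textbf{Idea.} The rank $\rho_{k-r}$ is bounded by the dimension of its source, which is small for large $r$. It is also bounded by the dimension of its target in $\tr S^{r+1}$, which is small for small $r$. The two bounds cross near $r=\alpha_q\ln k$.

Let $S^s_k=S^s\cap T_k$ and $\lambda_s(k)=\dim\tr S^s_k$.

\begin{lemma}\label{lem:gf}
For fixed $0<\alpha<1$ we have $\sum_s\alpha^s\lambda_s(k)=O(q^kk^{\alpha-2})$, with a constant depending on $q$ and $\alpha$.
\end{lemma}

\begin{proof}
We use the standard complex for the Hochschild homology of a free algebra \cite[\S3.1]{loday},
\[
 V\otimes T_{k-1}\longrightarrow T_k,\qquad a\otimes u\longmapsto au-ua .
\]
It is the direct sum of maps $V\otimes S^s_{k-1}\to S^s_k$. Its cokernel is $\tr T_k$, so the $s$-th map has cokernel of dimension $\lambda_s(k)$. Its kernel consists of the rotation-invariant tensors, which $a\otimes u\mapsto\tr(au)$ maps isomorphically onto $\tr T_k$. By \eqref{eq:polar}, this isomorphism sends the kernel of the $s$-th map into $\tr S^{s+1}_k$. Since it is bijective on the direct sums, it is bijective on each summand. Therefore, for $k\ge1$,
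\[
 \lambda_s(k)-\lambda_{s+1}(k)=\dim S^s_k-q\dim S^s_{k-1}.
\]

By PBW,
\[
 F(t):=\sum_{s,k}\alpha^st^k\dim S^s_k=\prod_{j\ge1}(1-\alpha t^j)^{-L_q(j)}.
\]
Multiply the preceding identity by $\alpha^s$ and sum over $s$. As $\lambda_0(k)=0$, we get
\[
 \sum_s\alpha^s\lambda_s(k)=-\frac{\alpha}{1-\alpha}\,[t^k]\,(1-qt)F(t).
\]
Since $L_q(j)=q^j/j+O(q^{j/2})$, taking logarithms gives $F(t)=(1-qt)^{-\alpha}H(t)$, with $H$ analytic for $|t|<q^{-1/2}$. The coefficients of $(1-qt)^{1-\alpha}$ are $O(q^kk^{\alpha-2})$, and those of $H$ are $O(q^{2k/3})$. Their convolution is $O(q^kk^{\alpha-2})$.
\end{proof}

\begin{theorem}\label{thm:few}
For fixed $q\ge2$, $\ P_q(k)=O(q^k/k^{1+\gamma_q})$.
\end{theorem}

\begin{proof}
The function $\alpha\ln(eq/\alpha)$ increases from $0$ to $1+\ln q$ on $(0,1)$, so $\alpha=\alpha_q$ is well defined. Put $R=\lceil\alpha\ln k\rceil$. Since $\rho_j\le L_q(j)\le q^j/j$,
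\[
 \sum_{r\ge R}\rho_{k-r}=O(q^{k-R}/k)=O\bigl(q^kk^{-1-\gamma_q}\bigr).
\]
By \eqref{eq:polar} we also have $\rho_{k-r}\le\lambda_{r+1}(k)$. Hence
\[
 \sum_{r<R}\rho_{k-r}\le\alpha^{-R}\sum_s\alpha^s\lambda_s(k)
 =O\bigl(q^kk^{\alpha-\alpha\ln\alpha-2}\bigr).
\]
The equation defining $\alpha$ says that $\alpha-\alpha\ln\alpha=1-\gamma_q$.
\end{proof}

\subsection{What the product rule misses}

Overlaying two cyclic words on a circle expresses $X_{[u]}X_{[u']}$ as a combination of circular counts. The longest terms form the shuffle product of the two rotation sums. These sums span a graded subalgebra of the shuffle algebra \cite{dpr}. Let $G_q(j)$ be the number of elements of degree $j$ in a minimal homogeneous generating set of this subalgebra.

Products of shorter entries leave exactly $G_q(j)$ free coordinates at level $j$. The argument of \cite{np} therefore bounds $C_{q,k}(n)$ with the exponent $\sum_{j\le k}jG_q(j)-1$.

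\begin{proposition}\label{prop:product}
For infinitely many $k$ we have $G_q(k)\ge q^k/(k\ln^2k)$. For these $k$, the number of algebraically independent coordinates among those $G_q(k)$ is a fraction $O(k^{-\gamma_q}\ln^2k)$ of the total. Moreover, the exponent just given exceeds $kP_q(k)$ by a factor $\Omega(k^{\gamma_q}/\ln^2k)$.
\end{proposition}

\begin{proof}
The subalgebra has dimension at least $q^j/j$ in degree $j$, so its Hilbert series diverges at $t=1/q$. That series is dominated coefficientwise by $\prod_j(1-t^j)^{-G_q(j)}$. Hence $\sum_jG_q(j)q^{-j}$ diverges. Since $\sum_{j\ge2}1/(j\ln^2j)$ converges, the first assertion follows. The others follow from Corollary~\ref{cor:trdeg} and Theorem~\ref{thm:few}.
\end{proof}

\section{A Lower Bound on the Number of Parameters}\label{sec:many}

\subsection{Overview}

By definition, $P_q(k)$ is the dimension of $\bigoplus_r\tr(x^r\fg_{k-r})$. We construct many independent elements of this space. First we find independent iterated brackets of powers of $x$, before any trace is taken. Then we attach markers, so that taking the trace loses nothing. Finally we count the elements obtained.

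\subsection{Records}

Let $\cB$ be any finite alphabet containing $x$, and let $\fh$ be the free Lie algebra on $\cB$. By Lazard's elimination theorem \cite[Ch.~0]{reut}, the elements
\[
 \cW=\{(\ad x)^eb:\ b\in\cB\setminus\{x\},\ e\ge0\}
\]
freely generate an associative subalgebra of $\RR\langle\cB\rangle$. Also, $\fh$ is the direct sum of $\RR x$ and the free Lie algebra on $\cW$. We treat $\cW$ as a new alphabet and call $e$ the \emph{index} of the letter $(\ad x)^eb$.

A \emph{record} of a $\cW$-word $w$ is a letter whose index is strictly larger than all earlier indices. The first letter is a record. Let $r(w)$ be the number of records. For a $\cW$-word $u=u_1\cdots u_l$ and $f\in\RR\langle\cB\rangle$, write
\[
 f\cdot u=[\dots[[f,u_1],u_2],\dots,u_l].
\]

\textbf{Idea.} One copy of $x$ for each record of $w$ is enough to recover $w$.

\begin{lemma}\label{lem:records}
The elements $x^{r(w)}\cdot w$, for nonempty $\cW$-words $w$, are linearly independent in $\RR\langle\cB\rangle$.
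\end{lemma}

\begin{proof}
By the Leibniz rule, $x^r\cdot u$ is the image under multiplication of the symmetric tensor
\[
 \tau_r(u)=\sum_{(I_1,\dots,I_r)}(x\cdot u_{I_1})\otimes\dots\otimes(x\cdot u_{I_r})\in\fh^{\otimes r}.
\]
The sum runs over ordered partitions of the positions of $u$ into $r$ possibly empty sets, and $u_I$ is the subsequence on $I$. By PBW, it suffices to fix $r$ and show that the tensors $\tau_r(w)$ with $r(w)=r$ are independent.

Let $\wt(u)$ be the sum of the squares of the indices in $u$. Let $u^+$ be $u$ with the index of its first letter raised by one. For nonempty $u$, the element $x\cdot u$ is the left-normed bracket of the letters of $u^+$.

Call a word $p$ a \emph{block} if it has exactly one record, and let $e$ be the index of that record. Let $f_p$ be the linear form on $\fh$ that vanishes on $x$ and takes the coefficient of the $\cW$-word $p^+$. We claim that $f_p(x\cdot p)=1$, and that
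\begin{equation}\label{eq:block}
 f_p(x\cdot u)\ne0\quad\Longrightarrow\quad u=p\ \text{ or }\ \wt(u)>\wt(p).
\end{equation}
If the coefficient is nonzero, $u^+$ is a rearrangement of $p^+$. Let $e'$ be the index of the first letter of $u$, so that $e'\le e$. Suppose $e'=e$. Then the first letter of $u^+$ is its only letter of index $e+1$. The only word in the left-normed bracket that begins with this letter is $u^+$ itself, with coefficient $1$. So $u=p$. If instead $e'<e$, then
\[
 \wt(u)=\wt(p)+(2e+1)-(2e'+1)>\wt(p).
\]
This proves the claim.

Cut $w$ before each record, to get blocks $p_1,\dots,p_r$, and put $F_w=f_{p_1}\otimes\dots\otimes f_{p_r}$. By \eqref{eq:block}, $F_w(\tau_r(u))=0$ if $\wt(u)<\wt(w)$. If the weights are equal, it is the number of interleavings of $p_1,\dots,p_r$ that spell $u$.

Consider an interleaving other than the concatenation $w$, at its first departure from it. There it uses the first letter of a later block in place of a letter of the current block. That letter has strictly larger index. So the sequence of indices of the interleaving is lexicographically larger than that of $w$.

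Order words first by weight and then by their sequences of indices. We have shown that $F_w(\tau_r(w))=1$, and that $F_w(\tau_r(u))=0$ for $u\neq w$ unless $u$ is strictly larger than $w$. In a nontrivial linear relation, choose a maximal $w$ with nonzero coefficient. Applying $F_w$ gives a contradiction.
\end{proof}

\subsection{Markers}

For $a\in\cA\setminus\{y\}$ and $i\ge0$, put $b_{a,i}=(\ad y)^ia\in\fg$, and call $i$ its \emph{height}. Note that $b_{x,0}=x$.

\begin{lemma}\label{lem:marker}
Consider the cyclic words in the symbols $b_{a,i}$ whose largest height is attained at two or more positions. Their images in $T/[T,T]$ are linearly independent.
\end{lemma}

\begin{proof}
Fix the number $l$ of symbols, and let $Y$ be the vector space with basis $(\cA\setminus\{y\})^l$. We use the usual encoding of cyclic words by commuting variables. Represent $b_{c_1,i_1}\cdots b_{c_l,i_l}$ by
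\[
 c_1\cdots c_l\otimes s_1^{i_1}\cdots s_l^{i_l}\in Y\otimes\RR[s_1,\dots,s_l].
\]
Represent $y^{i_1}c_1\cdots y^{i_l}c_l$ by the same expression in variables $t_1,\dots,t_l$. After averaging over rotations, the spans of cyclic words of the two kinds become the rotation-invariant parts of these two spaces.

The map to $T/[T,T]$ is then the substitution $s_j\mapsto t_j-t_{j+1}$, with subscripts modulo $l$. Every element of its kernel has the form $(s_1+\dots+s_l)f$. If $f\ne0$, let $e$ be the largest exponent of any variable in $f$, attained by $s_j$ in some monomial. Multiplying that monomial by $s_j$ gives a term that cannot cancel. Its largest exponent $e+1$ is attained only once. No combination of the cyclic words in the statement contains such a term.
\end{proof}

Fix an integer $h\ge2$ and put $\mu=b_{x,h}$ and $\nu=b_{x,h+1}$. Apply Lemma~\ref{lem:records} to the alphabet
\[
 \cB=\{b_{a,i}:\ a\neq y,\ i<h\}\cup\{\nu\}.
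\]
Call a letter of $\cW$ \emph{ordinary} if it is not of the form $(\ad x)^e\nu$. Degrees are measured in $T$, so $(\ad x)^eb_{a,i}$ has degree $e+i+1$. The \emph{cost} of a $\cW$-word is its degree plus its number of records.

\begin{lemma}\label{lem:reduce}
$P_q(k)$ is at least the number of $\cW$-words of cost $k-h-1$ that consist of ordinary letters and exactly two letters $\nu$.
\end{lemma}

\begin{proof}
For each such $w$ consider $\tr\bigl(\mu\,(x^{r(w)}\cdot w)\bigr)$, which has degree $k$. Repeated use of $\tr(\eta[f,\eta'])=\tr([\eta',\eta]f)$ shows that it lies in $\tr(x^{r(w)}\fg_{k-r(w)})$.

View these elements as combinations of cyclic words in the symbols $b_{a,i}$. Each cyclic word contains $\mu$ exactly once and can be cut there. So the combinations are independent by Lemma~\ref{lem:records}. Each cyclic word also attains its largest height $h+1$ twice. By Lemma~\ref{lem:marker}, the combinations remain independent in $T/[T,T]$.
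\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:many}
For fixed $q\ge2$, $\ P_q(k)=\Omega(q^k/k^{1+\beta_q})$.
\end{theorem}

\begin{proof}
We may assume that $k$ is large. We count words for Lemma~\ref{lem:reduce} that consist of a head, holding all records but one, followed by one long block.

\emph{Step 1: heads.} Give each letter the mass $q^{-\deg}$, and put $\epsilon=q^{1-h}/(q-1)$. The ordinary letters of index $e$ have total mass
\[
 m_e=(1-1/q-q^{-h})\,q^{-e}=(1-1/q)(1-\epsilon)\,q^{-e}.
\]
Those of index at most $e$ have mass $M_e=(1-\epsilon)(1-q^{-e-1})$, so
\[
 q^{-e-1}\le1-M_e\le q^{-e-1}+\epsilon .
\]
A block of ordinary letters has \emph{type} $e$ if its record has index $e$. Summing $q^{-\mathrm{cost}}$ over the blocks of type $e$ gives
\[
 B_e=\frac{m_e}{q(1-M_e)}\ \ge\ \Bigl(1-\frac1q\Bigr)\frac{1-\epsilon}{1+\epsilon q^{e+1}} .
\]
A \emph{head} is a concatenation, in increasing order of type, of at most one block of each type $0,\dots,h-1$. The blocks can be recovered from the head by its records. Since $h\epsilon$ and $\sum_{e<h}\epsilon q^{e+1}$ are bounded and $\epsilon\le1/2$,
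\[
 \sum_{\text{heads}}q^{-\mathrm{cost}}=\prod_{e<h}(1+B_e)=\Omega\bigl((2-1/q)^h\bigr).
\]

Choose a head at random with probability proportional to $q^{-\mathrm{cost}}$. A block of type $e$, if present, has on average $1/(1-M_e)\le q^{e+1}$ letters. Its first letter has mean degree $e+O(1)$. The others are independent of the number of letters and have mean degree $O(1)$. So the mean cost of a head is at most $Rq^h$, where $R$ depends only on $q$.

Let $h$ be the largest integer with $Rq^h\le k/8$, so that $q^h=\Theta(k)$. By Markov's inequality,
\begin{equation}\label{eq:heads}
 \sum_{\text{heads of cost}\,\le k/4}q^{-\mathrm{cost}}=\Omega\bigl((2-1/q)^h\bigr)=\Omega\bigl(k^{1-\beta_q}\bigr).
\end{equation}

\emph{Step 2: fillers.} A \emph{filler} is a word of ordinary letters whose indices are all at most $h$. Let $N_l$ be the number of fillers of degree $l$. We claim that $N_l=\Omega(q^l)$ uniformly for $2\le l\le k$.

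An $\cA$-word that begins with $x$ and ends with $y$ factors into pieces $x^eay^i$, with $a\ne y$ and $(a,i)\ne(x,0)$. If it has no run of $h$ equal letters, replacing each piece by $(\ad x)^eb_{a,i}$ gives a filler of the same degree. This replacement is injective. For $2\le l\le q^{h-2}/2$, a union bound shows that at least half of the words $u\in\cA^{l-2}$ have no run of length $h-1$. The corresponding words $xuy$ give $N_l\ge q^{l-2}/2$.

Concatenation gives $N_{l+l'}\ge N_lN_{l'}$. Every $l$ in $[2,k]$ is a sum of a bounded number of integers in the range just treated. The claim follows.

\emph{Step 3: the last block.} Let $\omega=(\ad x)^hb_{x,1}$, an ordinary letter of index $h$. Both $\omega$ and $\nu$ have degree $h+2$. To a head of cost $c\le k/4$ append
\[
 \omega\,w'\,\nu\,w''\,\nu\,w''' ,
\]
where $w',w'',w'''$ are fillers of total degree $l=k-c-4h-8$. Only $\omega$ is a new record, so the whole word has cost
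\[
 c+3(h+2)+l+1=k-h-1 .
\]
As $k/2\le l\le k$, there are $\Omega(k^2)$ ways to split $l$ into three parts of size at least $2$. By Step 2, the number of choices for the fillers is
\[
 \Omega(k^2q^l)=\Omega(q^{k-c}/k^2).
\]
Different choices give different words, because the head ends just before the first letter of index $h$ and the two letters $\nu$ separate the fillers. Summing over heads with \eqref{eq:heads} gives $\Omega(q^kk^{-1-\beta_q})$ words. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{corollary}\label{cor:size}
For fixed $q\geq2$,
\[
 E^\circ_q(k)=\bigl(1-O(\log k/k)\bigr)\,kP_q(k).
\]
Both $E^\circ_q(k)/E_q(k)$ and $kP_q(k)/E_q(k)$ are $O(k^{-\gamma_q})$ and $\Omega(k^{-\beta_q})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $E^\circ_q(k)\le kP_q(k)$. A ball of radius $O(n^j)$ in $K_j(v)$ contains $O(n^{j\dim K_j(v)})$ integral points. So Lemma~\ref{lem:lattice} gives $\kappa_j\le j(L_q(j)-\rho_j)$. By \eqref{eq:exp} and $\rho_1=q$, it follows that $E^\circ_q(k)\ge\sum_jj\rho_j-1$.

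Put $R=\lceil3\log_qk\rceil$. Then
\[
 kP_q(k)-\sum_jj\rho_j=\sum_rr\rho_{k-r}\le RP_q(k)+k\sum_{r>R}q^{k-r}\le RP_q(k)+q^k/k^2 .
\]
The last term is $O(P_q(k))$ by Theorem~\ref{thm:many}. This proves the first assertion. The second follows from Theorems~\ref{thm:few} and~\ref{thm:many}, since $E_q(k)=\Theta(q^k)$.
\end{proof}

\section{Two Conjectures}\label{sec:conj}

Our exact upper bound uses integral moves, which we construct only for primitive contents. For composite $n$ we have not excluded that the other contents raise the exponent. By Corollary~\ref{cor:size}, they could do so only by a factor $1+O(\log k/k)$.

\begin{conjecture}
For fixed $q,k\ge2$, $\ C_{q,k}(n)=n^{E^\circ_q(k)+o(1)}$ as $n\to\infty$ through all integers.
\end{conjecture}

We have also not determined the exact power of $k$ in $P_q(k)$. Theorem~\ref{thm:few} would give the right power if the maps $\fg_{k-r}\to\tr S^{r+1}_k$ had nearly maximal rank for $r$ close to $\alpha_q\ln k$.

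\begin{conjecture}
For fixed $q\ge2$, $\ P_q(k)=q^k/k^{1+\gamma_q+o(1)}$.
\end{conjecture}

\section{Conclusion}

For linear words, the product rule finds every relation among deck entries, and the exponent it gives has order $q^k$. For circular words, most parameters become visible too late to be read at level $k$, and the exponent drops by a power of $k$. We found the exact exponent for every alphabet and every $k$ at prime lengths, and located the lost power between $\gamma_q$ and $\beta_q$.

\end{document}
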